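# Normal Necessary Conditions for Uniformly Convex Bolza Problems with Weakly Regular Difference-of-Convex State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual necessary conditions for a state constraint $h(t,x)\le 0$ become vacuous as soon as the limiting gradients of $h$ have the origin in their convex hull. This happens for equality and complementarity constraints. We show that the Euler–Lagrange conditions nevertheless hold in normal form, with a finite measure multiplier, if $h$ is locally a difference of convex functions and its generalized gradients at nearby infeasible points are bounded away from zero. The Lagrangian is assumed uniformly convex in the velocity, with a Lipschitz-type velocity gradient and quadratic growth. The constraint set need not have an interior, bounded curvature or a finite stratification. It follows that shortest paths in compact sets of this type, which include compact difference-of-convex surfaces of any dimension and codimension, have finite total curvature. Examples show that neither hypothesis on $h$, nor the differentiability of the Lagrangian, can be dropped.

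**Keywords:** Necessary Conditions, State Constraints, Normality, DC Functions, Total Curvature.

## 1 Introduction

The subject of this paper is the existence of multipliers for the state constrained problem

$$(P)\quad\begin{cases}\text{Minimize } J(x):=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\\ \text{over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ (x(0),x(1))\in E,\\ h(t,x(t))\le 0\ \text{ for all } t\in[0,1].\end{cases}$$

Here $\ell$, $L$ and $h$ are real valued and $E\subset\mathbb R^n\times\mathbb R^n$. We write $A(t):=\{x: h(t,x)\le0\}$.

With the running cost as an extra state, $(P)$ becomes a problem for an unbounded differential inclusion. Necessary conditions for such inclusions have been proved under progressively weaker hypotheses on the dynamics [5, 6, 12], and in the presence of state constraints by Vinter and Zheng [19] and by Bettiol, Boccia and Vinter [3]. For smooth $L$ they attach to a minimizer $\bar x$ a number $\lambda\ge0$, an arc $p$ and a measure $\mu\ge0$, not all zero, and a function $m$ such that

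$$\dot p=\lambda L_x,\qquad q(t):=p(t)+\int_{[0,t)}m\,d\mu=\lambda L_v,\qquad m(t)\in\operatorname{co}\partial_x^>h(t,\bar x(t)).\tag{1.1}$$

The set $\partial^>_xh(t,x)$ consists of the limits of gradients $\nabla_xh(t_i,x_i)$ with $(t_i,x_i)\to(t,x)$ and $h(t_i,x_i)>0$.

These conditions carry information only if

$$0\notin\operatorname{co}\partial_x^>h(t,\bar x(t))\quad\text{for all }t.\tag{1.2}$$

Otherwise they are satisfied by $\lambda=0$, $p=0$, $m=0$ and a Dirac mass, whether or not $\bar x$ is optimal. Condition (1.2) asks for one direction of descent common to all nearby infeasible points. It rules out equality constraints, complementarity constraints and motion on networks.

A weaker property is singled out in [3]. When $h$ is the distance to an arbitrary closed set, every element of $\partial_x^>h$ is a unit vector, and this is given there as the reason why the conditions are non-trivial. However, the rule is printed in [3] without the convex hull that appears in [5, 18], and the hull is needed (Example 1). Unit normals at neighbouring points can cancel. The question left open is therefore whether optimality limits this cancellation enough to produce a finite multiplier.

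Positive answers are known in special situations. Smooth regular equality constraints can be differentiated along the trajectory [2]. Geodesics in prox-regular sets have Lipschitz velocity [4]. Shortest paths on a convex surface have finite total curvature [14, 13]. There is also a theory of nonregular mixed inequality constraints with smooth data [8]. These results rely on smoothness, on a curvature bound, or on the constraint acting from one side. None applies to a surface such as

$$x_3=\sum_{j\ge1}(-2)^{-j}\,|a_j\cdot(x_1,x_2)-b_j|,\qquad |a_j|=1,\ |b_j|\le1,\tag{1.3}$$

on which ridges and valleys may both be dense.

Our main result is that (1.1) holds with $\lambda=1$ whenever $L$ is regular in the sense of (H2) below, $h$ is locally a difference of convex functions (DC), and the generalized gradients of $h(t,\cdot)$ at nearby infeasible points are bounded away from zero. Gradients at different points are never combined in this last hypothesis. Compact sets with such a description are the *WDC sets* of Pokorný and Rataj [17]; see also [10]. They include compact sets of positive reach and the compact DC surfaces introduced by Alexandrov [1].

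The theorem has three consequences. First, minimizers have velocities of bounded variation, although they are not assumed to be Lipschitz. Second, there is a normal multiplier rule for nonsmooth DC equality constraints that satisfy a Mangasarian–Fromovitz condition. Third, shortest paths in WDC sets have finite total curvature. We know of no earlier proof of these statements, even for DC hypersurfaces of general dimension. Unlike [3], we do not treat general differential inclusions, for which the conclusion is false (Example 4). Nor do we treat minimizers with a restricted velocity radius.

The proof compares a minimizer with its chords. We first show that two nearby feasible points are joined by a feasible arc which deviates from the chord by at most a constant times the bending of a fixed convex function along that chord. We then show that any curve obeying such an inequality on all its chords has a velocity of bounded variation. This second step is a second-order relative of the length bounds for self-contracted curves [15, 7], although it does not use them. The multipliers are then obtained by discrete approximation, in the manner of [16].

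*Notation.* $\mathbb B$ is the open unit ball. The symbols $N_D$ and $\partial$ denote the limiting normal cone and subdifferential, so that $\operatorname{co}\partial_xh(t,x)$ is Clarke's generalized gradient of $h(t,\cdot)$; see [5, 18]. The letter $C$ denotes constants that may change from line to line.

## 2 Normal Necessary Conditions for DC State Constraints

A feasible arc $\bar x$ of finite cost is a *$W^{1,1}$ local minimizer* if, for some $\epsilon>0$, it minimizes $J$ over the feasible arcs with $\|x-\bar x\|_{W^{1,1}}\le\epsilon$. We write $z=(t,x)$ and assume the following on an open neighbourhood $O\subset\mathbb R^{1+n}$ of the graph of $\bar x$.

**(H1)** $E$ is closed and $\ell$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**(H2)** $L$, $L_x$ and $L_v$ are continuous on $O\times\mathbb R^n$, and there are $\alpha,k>0$ such that
$$(L_v(z,v)-L_v(z,w))\cdot(v-w)\ge\alpha|v-w|^2,\qquad |L_x(z,v)|\le k(1+|v|^2),$$
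$$|L_v(z,v)-L_v(z',w)|\le k|v-w|+k(1+|v|)|z-z'|.$$

**(H3)** Near each point of $O$, $h$ is the difference of two finite convex functions of $(t,x)$.

**(H4)** (Weak regularity.) There is $c>0$ such that $|\xi|\ge c$ whenever $z\in O$, $h(z)>0$ and $\xi\in\operatorname{co}\partial_xh(z)$.

**Theorem 2.1.** *Let $\bar x$ be a $W^{1,1}$ local minimizer for $(P)$ and assume (H1)–(H4). Then $\dot{\bar x}$ agrees a.e. with a function of bounded variation. Moreover there are $p\in W^{1,1}$, a finite Borel measure $\mu\ge0$ and a bounded Borel function $m$ such that, with $q(t):=p(t)+\int_{[0,t)}m\,d\mu$ and $E_0:=E\cap(A(0)\times A(1))$,*

*(i) $\dot p(t)=L_x(t,\bar x(t),\dot{\bar x}(t))$ a.e.;*

*(ii) $q(t)=L_v(t,\bar x(t),\dot{\bar x}(t))$ a.e.;*

*(iii) $\big(p(0),\,-p(1)-\int_{[0,1]}m\,d\mu\big)\in\partial\ell(\bar x(0),\bar x(1))+N_{E_0}(\bar x(0),\bar x(1))$;*

*(iv) $\dot{\bar x}(t)$ maximizes $v\mapsto q(t)\cdot v-L(t,\bar x(t),v)$ over $\mathbb R^n$, a.e.;*

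*(v) $m(t)\in\operatorname{co}\partial^>_xh(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.*

The class in (H3) contains all $C^{1,1}$, convex and concave functions. It is closed under sums, products, maxima, minima and composition [11]. Hypothesis (H4) follows from (1.2) after shrinking $O$, but is much weaker. For example, $h=|x_n-\varphi(x_1,\dots,x_{n-1})|$ satisfies it for every locally Lipschitz $\varphi$. In particular the theorem covers the surface (1.3).

The first corollary concerns systems of constraints. Write $\bar\partial_xG$ for the projection of $\operatorname{co}\partial G$ onto the $x$ coordinates.

**Corollary 2.2.** *Let $G_1,\dots,G_s$ be locally DC, and let the state constraint be $G_i(t,x)=0$ for $i\le r$ and $G_i(t,x)\le0$ for $i>r$. Let $\bar x$ be a $W^{1,1}$ local minimizer and assume (H1) and (H2). Suppose that, for each $t$, the relations*
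$$0\in\sum_i\lambda_i\,\bar\partial_xG_i(t,\bar x(t)),\qquad \lambda_i\ge0\ \text{ and }\ \lambda_iG_i(t,\bar x(t))=0\ \text{ for } i>r$$
*imply $\lambda=0$. Then the conclusions of Theorem 2.1 hold with $h=\max\{|G_1|,\dots,|G_r|,G_{r+1},\dots,G_s\}$.*

A complementarity constraint $a\ge0$, $b\ge0$, $ab=0$ is the single DC equality $\min\{a,b\}=0$. It is covered when $a$ and $b$ are $C^{1,1}$ and their active $x$-gradients are linearly independent.

The second corollary is geometric. The total curvature of a path is the variation of its unit tangent.

**Corollary 2.3.** *Let $A=\{x:h(x)\le0\}$, where $h$ is locally DC on $\mathbb R^n$ and satisfies (H4) on a neighbourhood of $A$.*

*(a) If $A$ is compact, any two points in the same component of $A$ are joined by a shortest path in $A$, and every shortest path has finite total curvature.*

*(b) If $h$ is the difference of two convex $M$-Lipschitz functions on $\mathbb R^n$, and (H4) holds on all of $\mathbb R^n$, then the total curvature of every shortest path is at most a constant depending only on $n$, $M$ and $c$.*

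*(c) Let $F(x)$ be a convex body with $0$ in its interior, let $\rho(x,\cdot)$ be its gauge, and suppose that $L=\rho^2/2$ satisfies (H2). Then every minimum time trajectory of $\dot x\in F(x)$, $x\in A$, between two distinct points has a velocity of bounded variation. It has a costate satisfying (i), (ii) and (v), with $q\cdot\dot{\bar x}=\max_{v\in F(\bar x)}q\cdot v=1$ a.e.*

## 3 Counterexamples and Discussion

**Example 1 (the convex hull is needed).** Take $n=2$, $\ell=0$, free endpoints, $L=|v|^2/2-x_1-x_2$ and $h=\max\{x_1,x_2\}$. The minimizer is $\bar x=0$. Conditions (1.1) and transversality give $m\,d\mu=\lambda(1,1)\,dt$. Since $m\ne0$, non-triviality forces $\lambda>0$ and $m=(\frac12,\frac12)$. This vector is not in $\partial_x^>h(0)=\{(1,0),(0,1)\}$.

**Example 2 (hypothesis (H4) cannot be weakened to $0\notin\partial_x^>h$).** Take $L=|v|^2/2$ and the DC function
$$h(x)=\max\{-x_1,\ \big||x_2|-x_1^2\big|\}.$$
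The constraint set consists of two parabolic arcs forming a cusp. Where $h>0$, its gradients have norm at least $1$. But $(2s,0)\in\operatorname{co}\partial h(s,0)$ for $s>0$, so (H4) fails.

The minimizer from $(1,1)$ to $(1,-1)$ passes through the origin at a constant speed $\sigma>0$. There $q=\lambda\dot{\bar x}$ jumps by $(2\lambda\sigma,0)$. Every element of $\operatorname{co}\partial^>_xh(0)=\operatorname{co}\{(-1,0),(0,\pm1)\}$ has a non-positive first coordinate. Hence (1.1) forces $\lambda=0$ and $q=0$ a.e.

**Example 3 (the DC hypothesis).** Take $n=1$, $L=v^2/2$ and $h=|x-\varphi(t)|$ with $\varphi\in C^1$. Then (H4) holds, and $\varphi$ is the only arc satisfying the state constraint. Since $q=\lambda\dot\varphi$, normal multipliers exist only if $\dot\varphi$ has bounded variation, that is, only if $\varphi$ is DC.

**Example 4 (general differential inclusions).** Take $n=1$, $h=|x|$ and $L=v^2/2+|v-\varphi(t)|$. Let $\varphi$ be smooth, with countably many zeros and infinitely many changes of sign. The only feasible arc is $0$, and (H3) and (H4) hold. The associated inclusion has convex values independent of the state. Its Euler–Lagrange inclusion requires $q=-\lambda\operatorname{sgn}\varphi$, which has bounded variation only if $\lambda=0$.

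## 4 Proof of Theorem 2.1 and the Corollaries

### 4.1 Feasible arcs near a chord

Fix $M\ge1$ and $c\in(0,1]$. Let $V$ be a subspace of $\mathbb R^n$, with orthogonal projection $\Pi_V$. Call a pair $(g_1,g_2)$ *$(M,c,V)$-regular* on an open convex set $U\subset\mathbb R^{1+n}$ if:

- $g_1\ge g_2$, and both are convex and $M$-Lipschitz on $U$;
- $h:=g_1-g_2$ satisfies $|\Pi_V\xi|\ge c$ whenever $h(z)>0$ and $\xi\in\operatorname{co}\partial_xh(z)$.

In this subsection an arc is *feasible* if $h$ vanishes on its graph, and its *energy* is $\int|\dot y|^2$. The first lemma is the usual pseudo-gradient deformation.

**Lemma 4.1.** *Let $(g_1,g_2)$ be $(M,c,V)$-regular on $U$. On the set of points $z=(t,x)$ with $z+(2h(z)/c)\overline{\mathbb B}\subset U$ there is a map $\pi$ such that*
$$\pi(z)\in x+V,\qquad h(t,\pi(z))=0,\qquad|\pi(z)-x|\le2h(z)/c.$$
*It is continuous on each slice $\{t\}\times(x+V)$.*

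*Proof.* Fix a slice. The generalized gradient of the restriction of $h$ to the slice lies in the convex set $\Pi_V\operatorname{co}\partial_xh$. Separation, upper semicontinuity and a partition of unity give a smooth vector field on the part of the slice where $h>0$. This field has norm at most $1$, and $h$ decreases along it at rate at least $c/2$. The trajectory from $z$ therefore has length at most $2h(z)/c$ and ends at a zero $\pi(z)$ of $h$. Continuity follows from continuous dependence on initial data, with the same length bound applied to the tails. □

For $z=(s,x)$ and $z'=(t,x')$ with $s<t$, put
$$D(z,z'):=\max\{t-s,|x'-x|\},\qquad e(z,z'):=D(z,z')^2/(t-s).$$

**Lemma 4.2.** *There are $R$ and $C$, depending only on $n,M,c$, with the following property. If $(g_1,g_2)$ is $(M,c,V)$-regular on $z+RD(z,z')\mathbb B$ and $h(z)=h(z')=0$, then a feasible arc with graph in this ball joins $z$ to $z'$ with energy at most $Ce(z,z')$.*

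*Proof.* We use induction on $\dim V$, for all $c$ at once. If $V=\{0\}$ then $h\equiv0$ and the chord will do. Let $\dim V\ge1$, and let $R'$ be the radius constant for dimension $\dim V-1$ and constants $M,c/2$. Write $D$ and $e$ for $D(z,z')$ and $e(z,z')$.

*Step 1: reduction to arcs with gaps.* It suffices to find $R$ and $C'$ for which the following claim holds. There is a feasible arc from $z$ to $z'$, defined outside finitely many disjoint open intervals (gaps), such that:

- its graph lies in $z+(RD/3)\mathbb B$ and its energy is at most $C'e$;
- the pairs $(z_j,z_j')$ bounding the gaps satisfy $D(z_j,z_j')\le D/2$ and $\sum_je(z_j,z_j')\le e/2$.

Indeed, the claim can then be applied to each gap, and so on. After $i$ rounds, fill the remaining gaps with chords. The resulting arc has graph in $z+(2RD/3)\mathbb B$ and energy at most $(2C'+1)e$. It is feasible outside a set of times of measure at most $2^{-i}e$. A uniform limit of a subsequence proves the lemma.

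Apply the change of variables $(\tau,y)\mapsto((\tau-s)/(t-s),(y-x)/D)$ and divide $g_1,g_2$ by $D$. Since $t-s\le D$, this reduces the claim to the case $z=(0,0)$, $z'=(1,w)$, $|w|\le1$.

*Step 2: a connected set in the middle slice.* Starting at $z$, alternate short steps in the direction $(1,w)$ with applications of $\pi$, and let the step length tend to zero. This gives a feasible arc $y_1$ with $y_1(\tau)\in\tau w+V$ and speed at most $1+6M/c$. Construct $y_2$ in the same way, backwards from $z'$.

Applying $\pi$ to the segment from $y_1(\frac12)$ to $y_2(\frac12)$ gives a compact connected set $\Gamma\subset w/2+V$. It contains both points, and $h(\frac12,\cdot)=0$ on it. All this takes place in a ball $R_0\mathbb B$ with $R_0$ depending only on $M$ and $c$. Put $R=3(R_0+2)$.

Suppose that no $C'$ works, and take a sequence of data for which $C'=i$ fails. After rotation, subtraction of constants and passage to a subsequence, $V$ is fixed, the functions $g_l^i$ converge uniformly to $g_l$, the points $y_l^i(\frac12)$ converge, and $\Gamma^i$ converges in the Hausdorff metric to a connected set $\Gamma$. We now write $h$ for the limit $g_1-g_2$.

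*Step 3: flat segments.* Put $\rho=c/(16M)$ and choose $\varepsilon\in(0,c/16]$ with $(22+44R')M\varepsilon/c\le\rho$. Call a segment with distinct ends in $\Gamma$ *flat* if its length is at most $1$ and the slope of each $g_l(\frac12,\cdot)$ varies along it by at most $\varepsilon$.

Each $a\in\Gamma$ is joined by a flat segment to all other points of $\Gamma$ sufficiently near it. Otherwise, for one of the two convex functions $g$, there would be points $a+r_j\nu_j\to a$, with unit vectors $\nu_j\to\nu$, and subgradients $\zeta_j$ at these points with $\zeta_j\cdot\nu_j\ge g'(a;\nu_j)+\varepsilon$. A limit $\zeta\in\partial g(a)$ would satisfy $\zeta\cdot\nu>g'(a;\nu)$, which is impossible.

By connectedness, a chain of finitely many flat segments, say $N\ge0$, joins the limit of $y_1^i(\frac12)$ to the limit of $y_2^i(\frac12)$.

Take a flat segment, with unit direction $\nu\in V$, and a point $a$ on it at distance $d>0$ from the nearer end. Since $g_1=g_2$ at the ends, the two functions have the same mean slope $\sigma$. Thus $h(\frac12,a)\le2\varepsilon d$.

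On the ball $(\frac12,a)+\rho d\,\mathbb B$, difference quotients with increments $\pm d\nu$ give
$$|\zeta\cdot\nu-\sigma|\le\varepsilon+2M\rho+o(1)\quad\text{for }\zeta\in\partial_xg_l^i,\text{ as }i\to\infty.$$
Since $\operatorname{co}\partial_xh^i\subset\partial_xg_1^i-\partial_xg_2^i$, its elements satisfy $|\xi\cdot\nu|\le c/2$ for large $i$. Hence $(g^i_1,g^i_2)$ is $(M,c/2,V\cap\nu^\perp)$-regular on this ball.

*Step 4: the arc.* Fix a small $r>0$. Remove pieces of length $r$ from both ends of each segment of the chain. Subdivide what remains by finitely many points at spacing at most $\varepsilon r$.

Assign to these points, in order, increasing times in $(\frac12,\frac12+\varepsilon r)$. Leave a time interval of length at least $\varepsilon r/(2N+2)$ for each of the $N+1$ junctions: before the first segment, between segments, and after the last. Move each point, at its assigned time, by the map $\pi$ belonging to $h^i$.

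For large $i$, a point at distance $d\ge r$ from the nearer end of its segment moves by at most $10M\varepsilon d/c$. So the images of such a point $a$ and of its successor on the same segment both lie within $22M\varepsilon d/c$ of $(\frac12,a)$. By Step 3 and the choice of $\varepsilon$, the induction hypothesis joins them by a feasible arc.

Use $y_1^i$ on $[0,\frac12]$ and $y_2^i$ on $[\frac12+\varepsilon r,1]$, and leave the junctions as gaps. For large $i$ each gap has $D\le Cr$, so the sum of their values of $e$ is at most $C(N+1)^2r/\varepsilon$. Fix $r$ so small that both bounds are below $\frac12$. The assigned times do not depend on $i$, so the energy of the arc is bounded in $i$. This is a contradiction. □

**Proposition 4.3.** *There are $R_1$ and $C$, depending only on $n,M,c$, with the following property. Let $z=(s,x)$ and $z'=(t,x')$ with $s<t$. Suppose that $(g_1,g_2)$ is $(M,c,\mathbb R^n)$-regular on $z+R_1|z'-z|\mathbb B$ and that $h(z)=h(z')=0$. Take $\zeta\in\partial(g_1+g_2)(z)$ and $\zeta'\in\partial(g_1+g_2)(z')$, and put*
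$$v=\frac{x'-x}{t-s},\qquad\kappa=(\zeta'-\zeta)\cdot(1,v).$$
*Then some feasible arc $y$ from $z$ to $z'$ satisfies $\int_s^t|\dot y-v|^2\le C\kappa^2(t-s)$.*

*Proof.* Let $\psi(\tau)=x+(\tau-s)v$. The convex functions $g_l(\tau,\psi(\tau))$ have the same mean slope $\sigma$, and their slopes vary by at most $\kappa$. If $\kappa=0$, the chord is feasible. Otherwise put
$$G_l(\tau,y)=\big(g_l(\tau,\psi(\tau)+\kappa y)-\sigma\tau\big)/\kappa,\qquad d(\tau)=\min\{\tau-s,t-\tau\}.$$
Each $G_l$ is convex and $M$-Lipschitz in $y$. Also $G_l(\cdot,0)$ is $1$-Lipschitz on $[s,t]$, and $(G_1-G_2)(\tau,0)\le2d(\tau)$.

Let $K\ge2$ be a constant to be chosen. Since $\kappa(t-s)\le4M|z'-z|$, the region $U=\{|y|<Kd(\tau)\}$ corresponds to a subset of the given ball if $R_1$ is large in terms of $K$ and $M$. Comparison with the points $(\tau\pm d(\tau),0)$ shows that, on $U$, the time components of subgradients of $G_l$ are at most $1+2MK$ in modulus.

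Now multiply time by $3K$, keeping the same notation. Then $U=\{|y|<d(\tau)/3\}$, the pair $(G_1,G_2)$ is $(2M,c,\mathbb R^n)$-regular on $U$, and $(G_1-G_2)(\tau,0)\le d(\tau)/K$. Moreover $U$ contains each ball $(\tau,0)+(d(\tau)/4)\mathbb B$.

Choose interior times $\tau_j$, $j\in\mathbb Z$, with $\tau_{j+1}=\tau_j+d(\tau_j)/K$. For large $K$, Lemma 4.1 gives zeros $z_j=(\tau_j,y_j)$ with $|y_j|\le2d(\tau_j)/(cK)$. Hence
$$D(z_j,z_{j+1})\le(6/c)(\tau_{j+1}-\tau_j)=6d(\tau_j)/(cK).$$
Fix $K$, depending only on $n,M,c$, so large that Lemma 4.2 applies to each consecutive pair. The resulting arcs lie in $U$ and have energies at most $C(\tau_{j+1}-\tau_j)$. Concatenate them and return to the original variables. □

### 4.2 A variation estimate for sequences

In this subsection, intervals are finite intervals of integers. For a sequence $(x_t)_{t\in I}$ in $\mathbb R^n$ put
$$v_t=x_{t+1}-x_t,\qquad v_{st}=\frac{x_t-x_s}{t-s},\qquad\beta(s,t)^2=\frac1{t-s}\sum_{r=s}^{t-1}|v_r-v_{st}|^2.$$
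We say that affine functions $f_t(v)=H_t+P_t\cdot v$ *$M$-control* the sequence if, for all $s<t$ in $I$,
$$|P_t-P_s|\le M,\qquad\beta(s,t)\le(f_t-f_s)(v_{st}).\tag{4.1}$$
Write $\|f\|=|H|+|P|$. For $J=[a,b]\subset I$ put $v_J=v_{ab}$ and
$$\operatorname{Var}(J)=\sum_{a<t<b}|v_t-v_{t-1}|,\quad\omega(J)=\operatorname{diam}\{v_t:a\le t<b\},\quad\Theta(J)=\max_{s,t\in J}|(f_t-f_s)(v_J)|.$$
These three quantities are zero if $J$ has fewer than two points.

**Proposition 4.4.** *Every $M$-controlled sequence in $\mathbb R^n$ satisfies $\operatorname{Var}(I)\le C\,\Theta(I)$, where $C$ depends only on $n$ and $M$.*

Condition (4.1) is preserved by restriction, by translation in $t$ or $x$, and by subtracting one affine function from all the $f_t$. It is also preserved by

- *reversal*, which replaces $(x_t,f_t)$ by $(-x_{-t},-f_{-t})$;
- *normalization by $(w,\sigma)$*, which replaces $(x_t,f_t)$ by $\big((x_t-tw)/\sigma,\ f_t(w+\sigma\,\cdot)/\sigma\big)$ and divides $\operatorname{Var}$, $\omega$ and $\Theta$ by $\sigma>0$.

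For $s\le s'<t'\le t$ and any vector $w$ we have
$$|v_{s't'}-v_{st}|\le\Big(\frac{t-s}{t'-s'}\Big)^{1/2}\beta(s,t),\tag{4.2}$$
$$(f_t-f_s)(w)\ge-|P_t-P_s|\,|v_{st}-w|.\tag{4.3}$$

We prove the proposition by induction on $n$, the case $n=0$ being trivial. In the next four lemmas we assume it in dimension $n-1$. All sequences are $M$-controlled, and all constants may depend on $n$ and $M$.

**Lemma 4.5.** *There is $\varepsilon_0>0$ such that $\operatorname{Var}(I)\le C\Theta(I)$ whenever some unit vector $\nu$ satisfies $|(P_t-P_s)\cdot\nu|\le\varepsilon_0$ for all $s,t\in I$.*

*Proof.* Let $I=[a,b]$. We may assume $v_I=0$ and $f_a=0$, so that $|H_t|\le\Theta(I)$. Set $v_b=v_{b-1}$.

Let $\Pi$ be an orthogonal projection with $|\Pi P_t|\le\gamma$ for all $t$. Put
$$T_t=\sum_{a\le r<t}|\Pi(v_{r+1}-v_r)|,\qquad G_t=P_t\cdot\Pi v_t+2\gamma T_t.$$
Then
$$(P_t-P_s)\cdot\Pi v_{st}\le G_t-G_s\quad(s<t),\qquad|G_t|\le3\gamma T_b.$$

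Let $G'$ be this function for the projection onto $\mathbb R\nu$, with $\gamma=\varepsilon_0$. The projection of $(x_t)$ onto $\nu^\perp$ is $M$-controlled by the restrictions of $f_t+G_t'$. By the induction hypothesis, its variation is at most $C(\Theta(I)+\varepsilon_0\operatorname{Var}(I))$. A bound of the same form therefore holds for the function $G''$ belonging to the projection onto $\nu^\perp$, with $\gamma=M$.

With $Z=H+G'+G''$, (4.1) gives $\beta(s,t)\le Z_t-Z_s$. Since $\beta(s,s+2)=|v_{s+1}-v_s|/2$, summation yields
$$\operatorname{Var}(I)\le8\max|Z_t|\le C(\Theta(I)+\varepsilon_0\operatorname{Var}(I)).$$
Choose $\varepsilon_0=1/(2C)$. □

The next lemma says that the slopes of chords from a fixed point cannot drift unless new values of $f_t$ appear.

**Lemma 4.6.** *For each $\eta>0$ there is $\delta>0$ with the following property. Let $0\in I$, $x_0=0$ and $u_t=x_t/t$. Let $J=[a,b]\subset I$, with $a\ge1$ and $|u_t|\le1$ on $J$. Suppose that each $t\in J$ has a companion $s$ with*
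$$0\le s\le\delta a,\qquad|x_s|\le\delta a,\qquad\|f_t-f_s\|\le\delta.$$
*Then $|u_t-u_{t'}|\le\eta$ and $(f_{t'}-f_t)(u_t)\le\eta$ for all $t,t'\in J$.*

*Proof.* Take $\delta\le1/10$. For any companion $s$ and any $t\in J$ we have $|v_{st}-u_t|\le3\delta$. Using (4.3) with the companion of $t'$ gives
$$(f_{t'}-f_t)(u_t)\le(3M+1)\delta,\tag{4.4}$$
which proves the second assertion. The companion $s$ of $t$ satisfies $\beta(s,t)\le2\delta$. So (4.2) gives
$$|u_t-u_{t'}|\le10\delta\qquad\text{for }t,t'\in J,\ t/2\le t'\le t.\tag{4.5}$$

Suppose that the first assertion fails for a sequence of data with $\delta\to0$. We suppress the sequence index and pass to subsequences freely. Arrange that $f_a=0$. Then (4.4) bounds $\|f_t\|$ uniformly on $J$.

The functions $\max_{t\in J}f_t$ converge locally uniformly to a convex function $\varphi$. The sets $\{u_t:t\in J\}$ converge to a compact set $\Gamma$ of diameter at least $\eta$, which is connected by (4.5). By (4.4), if $u_t\to u$ and $f_t\to f$ along the sequence, then $f$ supports $\varphi$ at $u$.

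An upper semicontinuous map from a complete metric space to the non-empty compact subsets of $\mathbb R^n$ has a point of Hausdorff continuity [9]. Let $u^*$ be such a point for the restriction of $\partial\varphi$ to $\Gamma$. Given $\varepsilon\in(0,\varepsilon_0/4)$, choose $r\in(0,\eta/4)$ such that $\partial\varphi(u)$ is within Hausdorff distance $\varepsilon$ of $\partial\varphi(u^*)$ for all $u\in\Gamma_r:=\Gamma\cap(u^*+r\overline{\mathbb B})$.

Start at a time where $u_t\to u^*$ and move, forwards or backwards, until $u_t$ first leaves $u^*+r\mathbb B$. This gives an interval $J'=[a',b']$ on which $|u_t-u^*|\le r+o(1)$, and with $|u_{a'}-u_{b'}|\to r$. By (4.5), $b'/a'\to\infty$ and $v_{a',2a'}-u_{a'}\to0$. Also $v_{J'}-u_{b'}\to0$. Therefore
$$\operatorname{Var}(J')\ge r-o(1).\tag{4.6}$$

Take $u\in\Gamma$ with $|u-u^*|=r$ and put $\nu=(u-u^*)/r$. Monotonicity of $\partial\varphi$ shows that $\partial\varphi(u^*)$ has width at most $\varepsilon$ in the direction $\nu$. The slopes $P_t$, $t\in J'$, lie within $\varepsilon+o(1)$ of this set. So Lemma 4.5 eventually applies to $J'$.

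Let $f$, with slope $P$, support $\varphi$ at some $u''\in\Gamma_r$, and let $u'\in\Gamma_r$. There is $P'\in\partial\varphi(u')$ with $|P'-P|\le2\varepsilon$, and hence
$$0\le\varphi(u')-f(u')\le(P'-P)\cdot(u'-u'')\le4\varepsilon r.$$
Taking $u'=\lim v_{J'}$ gives $\Theta(J')\le4\varepsilon r+o(1)$. Lemma 4.5 and (4.6) now give $r\le4C\varepsilon r$, which is false for small $\varepsilon$. □

**Lemma 4.7.** $\omega(I)\le C\,\Theta(I)$.

*Proof.* Let $I=[a,b]$. Since $\beta(a,b)\le\Theta(I)$, we may assume $\Theta(I)=1$ and $v_I=0$. We must bound an arbitrary velocity. After translation, and reversal if necessary, this velocity is $v_0$, with $x_0=0$ and $b\ge(b-a)/2$.

Put $u_t=x_t/t$. Then $u_1=v_0$ and $|u_b|\le\sqrt2$. Since $\beta(0,t)\le1+M|u_t|$, (4.2) gives
$$|u_s|\le C_0\sqrt{t/s}\,\max\{1,|u_t|\}\qquad(1\le s\le t\le b),\tag{4.7}$$
where $C_0=M+2$.

Put $\Lambda=4C_0^2$ and suppose that $|u_1|\ge\Lambda^N$. For $1\le j\le N$, let $t_j$ be the last time at which $|u_t|\ge\Lambda^j$. By (4.7), $|u_t|\le2C_0\Lambda^j$ for $t\ge t_j$, and $t_j\ge4t_{j+1}$.

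Take $\delta$ from Lemma 4.6 with $\eta=1/(8C_0)$. Choose $i$ with $C_02^{-i}\le\delta$, and partition $\mathbb R^n$ into cubes of diameter $\delta/2$. The set of cubes met by $\{P_t:0\le t\le t_j\}$ has bounded cardinality and decreases with $j$. So, if $N$ exceeds a constant, this set is the same for $j$ and for $j+1+i$, for some $j$ with $\Lambda^{-j}\le\delta/2$.

Normalize by $(0,\sigma)$ with $\sigma=2C_0\Lambda^{j+1}$. Every $t\in[t_{j+1},t_j]$ then has a companion $s\le4^{-i}t_{j+1}$ with $\|f_t-f_s\|\le\delta$. By (4.7), its normalized position has norm at most $C_0\sqrt{st_{j+1}}\le\delta t_{j+1}$. Lemma 4.6 gives, in the original units,
$$|u_{t_{j+1}}-u_{t_j}|\le\Lambda^{j+1}/4.$$
But the left side is at least $\Lambda^{j+1}-2C_0\Lambda^j\ge\Lambda^{j+1}/2$. Hence $N$ is bounded. □

Write $W^+$ for an interval $W$ together with its adjacent points in $I$.

**Lemma 4.8.** *For each $\eta>0$ there are an integer $K$ and $\delta>0$ with the following property. Suppose that $I$ consists, in order, of $K$ non-empty intervals (blocks), a non-empty interval $W$, and $K$ more blocks. Suppose that $|v_t|\le1$ throughout, and that for every $t\in I$ each block contains some $s$ with $\|f_t-f_s\|\le\delta$. Then $\omega(W^+)\le\eta$.*

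*Proof.* Fix a small $\gamma>0$, and take $\delta\le\gamma$ as in Lemma 4.6 with $\gamma$ in place of $\eta$. Choose $K$ with $(1-\gamma)^{K-2}\le\delta$. Write $z_t=(t,x_t)$ and $f[(t,x)]=Ht+P\cdot x$. Applying (4.3) between the first and last blocks shows that $\|f_r-f_{r'}\|\le C$ for all $r,r'\in I$.

We claim that some block $B_+$ to the right of $W$, with last point $t_+$, satisfies
$$|(f_r-f_{r'})[z_t-z_{t_+}]|\le C\gamma\,(t_+-\max W)\qquad(t\in B_+,\ r,r'\in I).\tag{4.8}$$
Translate so that $z_{\max W}=0$. Let $b_1<\dots<b_K$ be the last points of the right-hand blocks. If $b_j-b_{j-1}\le\gamma b_j$ for some $j\ge2$, take the $j$th block.

Otherwise $b_1\le\delta b_{K-1}$, and we take the last block. Lemma 4.6 applies to it, with companions in the first right-hand block. Its two conclusions give $|(f_r-f_{r'})(u_t)|\le C\gamma$ for $r,r',t\in B_+$. By the hypothesis on blocks this extends to all $r,r'\in I$, and (4.8) follows.

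By reversal there is a corresponding block $B_-$ on the left, with first point $t_-$. Given $r,r'\in I$, choose $s\in B_-$ and $t\in B_+$ with $\|f_s-f_r\|\le\delta$ and $\|f_t-f_{r'}\|\le\delta$. Then
$$0\le(f_t-f_s)[z_t-z_s]\le(f_{r'}-f_r)[z_{t_+}-z_{t_-}]+C\gamma(t_+-t_-).$$
Since $r$ and $r'$ are arbitrary, $\Theta([t_-,t_+])\le C\gamma$. Apply Lemma 4.7 and take $\gamma$ small. □

*Proof of Proposition 4.4.* Take $K$ and $\delta\le1$ from Lemma 4.8 with $\eta=1/20$, and put $\delta'=\delta/8$. Partition $\mathbb R^n$ into cubes of diameter $\varepsilon\le\delta'/2$, where $\varepsilon$ will be fixed below. The *colour* of $t$ is the cube containing $P_t$.

We show by induction on $N$ that $\operatorname{Var}(I)\le C_N\Theta(I)$ if at most $N$ colours occur, starting from $C_0=0$. This suffices, because the number of colours is bounded in terms of $n$, $M$ and $\varepsilon$.

*Step 1: decomposition.* Working from the left, cut off successive shortest intervals (blocks) in which all the colours of $I$ occur. Group the blocks $K$ at a time into intervals $W_1,\dots,W_m$, and call the remainder $W_{m+1}$. Put $\omega_j=\omega(W_j^+)$ and $\Omega=\sum_j\omega_j$.

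Each $W_j$ is a union of at most $K$ intervals that miss a colour and at most $K$ single points. So
$$\operatorname{Var}(I)\le3K\Omega+KC_{N-1}\sum_j\max_{J\subset W_j}\Theta(J).\tag{4.9}$$
By Lemma 4.7, each $\omega_j$ and each $\Theta(J)$ is at most $C\Theta(I)$. It therefore suffices to estimate the sums over the *central* indices $3\le j\le m-2$.

For central $j$ put $\sigma_j=\sum_{|i-j|\le2}\omega_i$. This bounds $\omega(W_{j-2}\cup\dots\cup W_{j+2})$. For $j<m$, let $w_j$ be the velocity on the edge joining $W_j$ to $W_{j+1}$.

*Step 2: a telescoping sum.* Choose a maximal family $\mathcal Q$ of occurring colours whose centres are more than $\delta'/2$ apart. Its cardinality has a bound $N_0$ that does not depend on $\varepsilon$.

For $Q\in\mathcal Q$ and $j\le m$, let $f_{Q,j}$ be the function $f_t$ at some time $t\in W_j$ of colour $Q$. By (4.3),
$$d_{Q,j}:=(f_{Q,j+1}-f_{Q,j})(w_j)+\varepsilon(\omega_j+\omega_{j+1})\ge0.$$
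The slopes of $f_{Q,j}-f_{Q,1}$ have norm at most $\varepsilon$, and $|w_j-w_{j-1}|\le\omega_j$. Summation by parts therefore gives $\sum_jd_{Q,j}\le C\Theta(I)+3\varepsilon\Omega$.

For central $j$ put $\Delta_j=\sum_{Q\in\mathcal Q}\sum_{i=j-2}^{j+1}d_{Q,i}$. Then
$$\sum_j\Delta_j\le4N_0\big(C\Theta(I)+3\varepsilon\Omega\big),\qquad(f_{Q,j+2}-f_{Q,j-2})(w_j)\le\Delta_j+4\varepsilon\sigma_j.\tag{4.10}$$

*Step 3: the bound on $\Omega$.* Let $r,r'\in W_{j-1}\cup W_j\cup W_{j+1}$ have the same colour. The union of this colour with some $Q\in\mathcal Q$ has diameter at most $\delta'$. By (4.3), both $f_r(w_j)$ and $f_{r'}(w_j)$ lie in
$$\big[f_{Q,j-2}(w_j)-\delta'\sigma_j,\ \ f_{Q,j+2}(w_j)+\delta'\sigma_j\big].\tag{4.11}$$
So they differ by at most $\Delta_j+4\delta'\sigma_j$.

If $\Delta_j<\delta'\sigma_j$, Lemma 4.8 applies to these three groups after normalization by $(w_j,\sigma_j)$, and gives $\omega_j\le\sigma_j/20$. Otherwise $\omega_j\le\sigma_j\le\Delta_j/\delta'$. Summing over $j$,
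$$\Omega\le C\Theta(I)+\frac\Omega4+\frac{4N_0}{\delta'}\big(C\Theta(I)+3\varepsilon\Omega\big).$$
Fix $\varepsilon=\delta'/(48N_0)$. Then $\Omega+\sum_j\Delta_j\le C\Theta(I)$.

*Step 4: conclusion.* For any fixed $Q\in\mathcal Q$ and all $r\in W_j$, the number $f_r(w_j)$ lies in the interval (4.11) with $M$ in place of $\delta'$. Hence $\Theta(J)\le\Delta_j+C\sigma_j$ for $J\subset W_j$. Substitution in (4.9) gives $\operatorname{Var}(I)\le C(1+C_{N-1})\Theta(I)$. This completes both inductions. □

### 4.3 Proof of Theorem 2.1

*Step 1: discretization.* Add $|x-\bar x(t)|^2$ to $L$. This preserves (H2) near the graph of $\bar x$, and does not change the assertions of the theorem. Now $\bar x$ is the unique minimizer in a closed $W^{1,1}$ ball of some small radius $\epsilon$.

Let $t_j=j/N$. Consider the arcs in this ball that are affine between grid points, have endpoints in $E$, and satisfy $h(t_j,x(t_j))\le0$ for all $j$. By (H2), $\bar x\in W^{1,2}$. So its interpolants belong to this class for large $N$, and their costs tend to $J(\bar x)$. Let $x^N$ minimize $J$ over the class.

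The arcs $x^N$ are bounded in $W^{1,2}$. Every weak limit is feasible and lies in the ball. By lower semicontinuity and uniqueness, $x^N\to\bar x$ weakly and uniformly, and $J(x^N)\to J(\bar x)$. Integrating
$$L(t,x^N,\dot x^N)\ge L(t,x^N,\dot{\bar x})+L_v(t,x^N,\dot{\bar x})\cdot(\dot x^N-\dot{\bar x})+\tfrac\alpha2|\dot x^N-\dot{\bar x}|^2$$
shows that the convergence is strong in $W^{1,2}$. In particular $\|x^N-\bar x\|_{W^{1,1}}<\epsilon/2$ for large $N$.

*Step 2: the chord inequality.* Where $h=g_1-g_2$, we have $h^+=\max\{g_1,g_2\}-g_2$. So (H3) and (H4) give a finite cover of the graph of $\bar x$ by balls on which $h^+$ is the difference of an $(M,c,\mathbb R^n)$-regular pair.

For small $\theta>0$ and large $N$, one such pair can be used in Proposition 4.3 for all grid points of $x^N$ in a given time window of length $\theta$. At each grid time $t$ in the window, choose a subgradient $\zeta_t$ of the sum of this pair at $(t,x^N(t))$.

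Take grid times $s<t$ in the window. Let $\tau=t-s$, and let $\psi$ be the chord of $x^N$ on $[s,t]$, with slope $v$. Put $\kappa=(\zeta_t-\zeta_s)\cdot(1,v)$. For an arc $w$ with the same ends, put $\beta_w^2=\tau^{-1}\int_s^t|\dot w-v|^2$.

Let $y$ be the grid interpolant of the arc given by Proposition 4.3. By Jensen's inequality, $\beta_y\le C\kappa$. The quantities $\tau(1+|v|)$, $\tau\kappa$ and $\tau\beta_{x^N}$ are all $O(\sqrt\theta)$. So, for small $\theta$, replacing $x^N$ by $y$ on $[s,t]$ is admissible in the discrete problem.

For $w=x^N$ or $w=y$, expand $L(\cdot,w,\dot w)$ about the velocity $v$. The remainder lies between $\frac\alpha2|\dot w-v|^2$ and $\frac k2|\dot w-v|^2$. Since $|w-\psi|\le\tau\beta_w$ and $\int_s^t(\dot w-v)=0$, (H2) gives
$$\Big|\int_s^t\big(L(\cdot,w,v)-L(\cdot,\psi,v)\big)\Big|\le k(1+|v|^2)\tau^2\beta_w,$$
$$\Big|\int_s^tL_v(\cdot,w,v)\cdot(\dot w-v)\Big|\le k(1+|v|)(1+|v|+\beta_w)\tau^2\beta_w.$$
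Fix $\theta$ so small that $k\tau(1+|v|)\le\alpha/4$. Minimality of $x^N$ then yields
$$\beta_{x^N}^2\le C\beta_y^2+C\tau(1+|v|^2)(\beta_{x^N}+\beta_y).$$
Consequently, with $C_*$ independent of $N$,
$$\beta_{x^N}\le C_*\Big(\kappa+\int_s^t(1+|\dot x^N|^2)\Big).$$

Thus, on the window, the sequence $(Nx^N(t_j))_j$ is controlled in the sense of (4.1) by
$$f_j(v)=C_*\Big(\zeta_{t_j}\cdot(1,v)+\int_0^{t_j}(1+|\dot x^N|^2)\Big).$$
On windows of length between $\theta/2$ and $\theta$, the slopes of the $f_j$ and the quantity $\Theta$ are bounded independently of $N$. Cover $[0,1]$ by a bounded number of overlapping windows of this kind. Proposition 4.4 gives
$$\sup_N\big(\|\dot x^N\|_{L^\infty}+\operatorname{Var}_{[0,1]}\dot x^N\big)<\infty.\tag{4.12}$$
Hence $\dot{\bar x}$ has bounded variation.

*Step 3: discrete multipliers.* Let $\phi_j$ be the piecewise affine hat function at $t_j$. Let $q_j$ be the mean of $L_v$ along $x^N$ over $[t_j,t_{j+1}]$. The finite-dimensional optimality conditions are
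$$\nu_j:=q_j-q_{j-1}-\int_0^1L_x\phi_j\,dt\in N_{A(t_j)}(x^N(t_j))\qquad(0<j<N),\tag{4.13}$$
$$(q_0,-q_{N-1})+O(1/N)\in(\partial\ell+N_{E_0})(x^N(0),x^N(1)).\tag{4.14}$$
By (4.12) and (H2), $\sum_j|\nu_j|\le C$.

Every non-zero $\nu\in N_{A(t)}(x)$, with $(t,x)\in O$, is a positive multiple of a vector in $\operatorname{co}\partial^>_xh(t,x)$ of norm at least $c$. By closedness it is enough to check this for a proximal normal. For large $\sigma$, the point $x$ is then a strict minimizer of $-\nu\cdot y+\sigma|y-x|^2$ over $A(t)$. Add the penalty $i\,h^+(t,y)^2$ and minimize over a small closed ball. The minimizers $y_i$ tend to $x$ and satisfy
$$\nu-2\sigma(y_i-x)\in2i\,h^+(t,y_i)\operatorname{co}\partial_xh(t,y_i).$$
So $h(t,y_i)>0$ for large $i$, and (H4) gives the assertion.

We may therefore write each non-zero $\nu_j$ as $\mu_jm_j$, with $m_j\in\operatorname{co}\partial^>_xh(t_j,x^N(t_j))$, $\mu_j>0$ and $\sum_j\mu_j\le C/c$.

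*Step 4: passage to the limit.* Along a subsequence, $q_0$ converges to a vector $p(0)$, and the measures $\sum_j\mu_j\delta_{(t_j,m_j)}$ converge weakly\*. The limit measure is carried by the graph of $t\mapsto\operatorname{co}\partial_x^>h(t,\bar x(t))$.

Let $\mu$ be its first marginal and $m(t)$ its conditional barycentre. Then (v) holds, and $\sum_j\nu_j\delta_{t_j}\to m\mu$ weakly\*. Define $p$ by (i). Summing (4.13) and passing to the limit gives (ii), and also $q_{N-1}\to p(1)+\int_{[0,1]}m\,d\mu$. Now (iii) follows from (4.14). Finally, (iv) follows from (ii) and convexity. □

### Proof of Corollary 2.2

The function $h$ is locally DC. At a point where $h>0$, every element of $\operatorname{co}\partial_xh$ has the form $\sum_i\lambda_i\xi_i$, with $\xi_i\in\bar\partial_xG_i$ and $\sum_i|\lambda_i|=1$. For $i>r$, the coefficient $\lambda_i$ is non-negative and vanishes unless $G_i=h$.

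If (H4) failed on every neighbourhood of the graph of $\bar x$, a limit of such expressions would violate the hypothesis at some point $(t,\bar x(t))$. So Theorem 2.1 applies. □

### Proof of Corollary 2.3

(c) Let $T$ be the minimum time. A path $x$ in $A$ can be traversed in time $\int\rho(x,\dot x)$. Hence $\rho(\bar x,\dot{\bar x})=1$ a.e., and by the Cauchy–Schwarz inequality $\bar x$ minimizes $\int_0^T\rho^2/2$ among arcs in $A$ with its endpoints. Apply Theorem 2.1 on $[0,T]$. The last assertion follows from the convexity and homogeneity of $\rho(x,\cdot)$.

(a) Apply Lemma 4.2 to $h^+$ with $t-s=|x'-x|$. It shows that nearby points of $A$ are joined by rectifiable paths in $A$. So each component is rectifiably connected, and shortest paths exist by compactness. Now use (c) with $F\equiv\overline{\mathbb B}$.

(b) A unit speed shortest path minimizes energy on each subinterval. By Proposition 4.3, applied to $h^+$, it satisfies $\beta\le C\kappa$ on every chord, with $C$ depending only on $n,M,c$. By Jensen's inequality the same holds for its interpolant on any uniform grid. The associated sequence is controlled by $f_j(v)=C\zeta_{t_j}\cdot(1,v)$, and $\Theta$ is bounded in terms of $n,M,c$. Apply Proposition 4.4 and refine the grid. □
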